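\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{problem}{\bf Problem}
\newtheorem{remark}{\bf Remark}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\x}{\bm{x}}
\newcommand{\q}{\bm{q}}
\newcommand{\p}{\bm{p}}
\newcommand{\m}{\bm{m}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Ev}{\mathcal{E}_{\mathrm v}}
\newcommand{\Ep}{\mathcal{E}_{\mathrm p}}
\newcommand{\Ef}{\mathcal{E}_{\mathrm f}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\allowdisplaybreaks

\title{A Sharp Network-Independent Gain Bound for Integral Control of Delayed and Saturated Valves in District Heating Networks}
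\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The control valves of a district heating network (DHN) have a finite stroke and respond late, and the flows requested from them cannot always be delivered. The passivity-based stability theorem of Strehle et al.\ for meshed DHNs covers none of these effects, and it presupposes a positive differential pressure at every valve at all times.
We keep their lumped hydraulic model and their unconstrained pump controllers, and replace the valve controller by a projected integrator acting on the inverse valve characteristic. We assume that friction is strictly increasing and unbounded, and that every node is connected to a pressure holding unit through edges without flow control.
If each valve satisfies $k\tau\le1$, where $k$ is its gain and $\tau$ its response time, then for all positive flow setpoints the DHN has a unique equilibrium, which is globally asymptotically stable. It meets all setpoints whenever they are feasible. Convergence is exponential if the friction laws have positive slope at the equilibrium.
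For actuators that are a dead time or a distributed delay with exponential tail and mean $\tau$, the constant $1$ is optimal: if $k\tau>1$, a feasible equilibrium of a suitable four-edge network is unstable.
\end{abstract}

\section{Introduction}\label{sec:intro}

The heat that a district heating network (DHN) delivers is set by its pressures and volume flow rates. With distributed generation units (DGUs) and meshed pipe networks, these quantities result from the interaction of many independently controlled pumps and valves. One therefore seeks tuning rules that each device can check on its own and that guarantee stability in whichever network it is installed.

Strehle et al.\ \cite{Strehle} obtained such rules from equilibrium-independent passivity (EIP) \cite{Hines}. Their model includes meshed topologies, several DGUs, dynamic pumps, actuated valves, and pressure holding units. Their Theorem~1 gives asymptotic stability of the hydraulic equilibrium under four hypotheses that we wish to remove:\footnote{Numbered statements of \cite{Strehle} refer to the arXiv version of May 2023.}
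\begin{itemize}
\item[H.1] the setpoints are feasible;
\item[H.2] the differential pressure at each valve is positive for all time \cite[Assumption~3]{Strehle};
\item[H.3] the valves do not saturate (saturation is examined there by simulation);
\item[H.4] the valves follow their commands instantly.
\end{itemize}
Hypothesis H.4 matters even near a feasible equilibrium. An integrator that acts through a delay can feed energy into an oscillating water column.

The related literature addresses parts of this problem. The designs in \cite{DePersis,Scholten,Machado} actuate pumps, with input constraints in \cite{Scholten}, and treat valves as unactuated resistances. Agner and Rantzer \cite{Agner} prove global asymptotic stability of decentralized anti-windup control even when demand cannot be met. In their DHN application, however, the hydraulics are a static map of a tree network with one pump, and the valves respond instantly. Steady states of actuated hydraulic networks are studied in \cite{Deuerlein,Jeeninga}, and a compensator for the position-dependent gain of a single pressure-reducing valve is derived in \cite{Janus}. Delay-dependent passivity conditions for linear port-Hamiltonian systems are given in \cite{ElHaskouki} and applied to heat transport at constant flows. We are not aware of a global stability result for dynamic DHN hydraulics with delayed valves.

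\subsection{Contributions}

In this work, we remove H.1--H.4 simultaneously. The results concern the model of \cite{Strehle} under the connectivity, actuator, and friction conditions in Assumptions~\ref{as:graph}--\ref{as:friction}. The pumps remain unconstrained, and the valve controller differs from the one in \cite{Strehle}.

Firstly, we propose an integral valve controller whose command is bounded in range and speed. We show that the controlled valve is EIP with respect to all of its steady states, including saturated and reversed ones, if its gain $k$ and response time $\tau$ satisfy $k\tau\le1$ (Proposition~\ref{prop:valve}).

Secondly, we show that for all positive flow setpoints the closed loop has exactly one equilibrium. It solves a convex program and meets the setpoints whenever they are feasible (Proposition~\ref{prop:equilibrium}).

Thirdly, we prove that this equilibrium is globally asymptotically stable if $k\tau\le1$ at each valve. Convergence is exponential if the friction slopes at the equilibrium are positive (Theorem~\ref{thm:main}).

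Fourthly, we prove that for time-invariant actuators the constant $1$ cannot be increased in a rule valid for all networks, even for local stability (Theorem~\ref{thm:sharp}). For our controller, the network-independent thresholds for local and global stability thus coincide.

Several ingredients are borrowed. The pump controllers and the modular argument come from \cite{Strehle}. Projected integrators are standard, see \cite{Lorenzetti}, as are Lyapunov--Krasovskii functionals based on Jensen's inequality \cite{Fridman}. The convex program follows the content principle \cite{Collins,Deuerlein}, whose link with EIP is developed in \cite{Burger}. After linearization, $k\tau\le1$ says that damping must dominate stiffness times delay, a principle known from haptics \cite{ColgateSchenkel}. Destabilizing a non-passive device by a passive load follows \cite{ColgateHogan}. The new step consists of the choice of controller and the inequalities in Lemmas~\ref{lem:core} and~\ref{lem:supply}, which extend the linear condition to all amplitudes and all steady states without loss.

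\section{System Setup}\label{sec:setup}

A DHN is a finite, weakly connected digraph $(\NN,\EE)$ without self-loops. Its incidence matrix $\B$ has $\B_{ji}=1$ if node $j$ is the target of edge $i$, $\B_{ji}=-1$ if it is the source, and $\B_{ji}=0$ otherwise. The nodes are partitioned into pressure holding units $\HH$, capacitive nodes $\CC$, and simple junctions $\KK$.

The edges represent DGUs, consumers, pipes, and mixing connections. Only their equipment matters below. We write $\Ev$ for the edges with a flow-controlled valve, $\Ep$ for those with a pressure-controlled pump, and $\Ef$ for those with a flow-controlled pump. The sets $\Ev$ and $\Ep$ may overlap, and $\Ef$ is disjoint from both. The edges without flow control form $\EE_0=\EE\setminus(\Ev\cup\Ef)$. All operating modes in \cite[Problem~1]{Strehle} fit this description.

\begin{assumption}\label{as:graph}
Every node outside $\HH$ is joined to a node in $\HH$ by an undirected path of edges in $\EE_0$.
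\end{assumption}

This holds in the setup of \cite{Strehle} as soon as one pressure holding unit is present. There, each of the two hydraulic layers is connected by pipes, and a grid-forming DGU joins the layers. Assumption~\ref{as:graph} gives
\begin{equation}\label{eq:rank}
\p_\HH=0,\quad (\B^\top\p)_i=0\ \ \forall i\in\EE_0\quad\Longrightarrow\quad \p=0 .
\end{equation}
Hence the submatrix of $\B$ with rows $\NN\setminus\HH$ and columns $\EE_0$ has full row rank.

A star marks a setpoint, a bar a steady-state value, and a tilde the deviation from that value. We write $[z]_\pm=\max\{\pm z,0\}$. All physical parameters are positive.

\section{Hydraulic Modeling}\label{sec:model}

Apart from the valve actuators, the models are those of \cite{Strehle}. We omit the index of a device when treating it alone.

\subsection{Hydraulic Actuators}

\subsubsection{\bf Pumps}
A pump with input $u_\rP$, pressure $p_\rP$, internal state $q_\rP$, and delivered flow $\phi$ obeys
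\begin{equation}\label{eq:pump}
J_\rP\dot q_\rP=-p_\rP-R_\rP q_\rP+u_\rP,\qquad C_\rP\dot p_\rP=q_\rP-\phi .
\end{equation}

\subsubsection{\bf Control valves}
Let $s_{\mathrm v}\in[s_{\mathrm v}^{\min},1]$, with $0<s_{\mathrm v}^{\min}<1$, be the stem position. Let $f_{\mathrm v}$ be the linear or equal percentage characteristic, with $f_{\mathrm v}(1)=1$. We use the coordinate
\[
m=1/f_{\mathrm v}(s_{\mathrm v})\in[1,\rho],\qquad \rho=1/f_{\mathrm v}(s_{\mathrm v}^{\min})>1,
\]
in which $m=1$ is the fully open valve. The pressure drop at flow $q$ is
\begin{equation}\label{eq:valve}
w=m^2\hat\mu(q),\qquad \hat\mu(q)=|q|q/C_{\mathrm v}^2 .
\end{equation}
The control input of \cite{Strehle} is $m^2$. Here the controller only issues a Lipschitz command $\xi:\mathbb R\to[1,\rho]$, which the valve follows with an error $\eta=\xi-m$.

\begin{assumption}\label{as:actuator}
For each valve there are constants $c_\Psi,\alpha>0$ and a measurable function $\Psi$ with $0\le\Psi(\theta)\le c_\Psi\ee^{-\alpha\theta}$ such that $m$ is measurable, takes values in $[1,\rho]$, and satisfies
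\begin{equation}\label{eq:lag}
[\eta(t)]_\pm\le\int_0^\infty\Psi(\theta)\,[\dot\xi(t-\theta)]_\pm\,\dd\theta,\qquad t\ge0,
\end{equation}
for both signs. We call $\tau=\int_0^\infty\Psi(\theta)\,\dd\theta$ the \emph{response time}.
\end{assumption}

Two classes of actuators are of particular interest.
\begin{itemize}
\item[A.1] \emph{Time-invariant actuators:} $m(t)=\int\xi(t-\theta)\,\nu(\dd\theta)$, where $\nu$ is a probability measure on $[0,\infty)$ with exponentially decaying tail. By Fubini's theorem, \eqref{eq:lag} holds with $\Psi(\theta)=\nu((\theta,\infty))$, and $\tau$ is the mean of $\nu$. For a dead time in series with first-order lags in $m$, $\tau$ is the dead time plus the sum of the time constants.
\item[A.2] \emph{Varying delays:} $m(t)=\xi(t-\theta(t))$ for a measurable $\theta(t)\in[0,\tau]$. Here $\Psi$ is the indicator function of $[0,\tau]$. This class includes sampling and holding the command.
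\end{itemize}

\begin{remark}
If the average in A.1 acts on the stem position instead of $m$, the mean value theorem gives \eqref{eq:lag} with $\Psi$ multiplied by the ratio of the largest to the smallest value of $|(1/f_{\mathrm v})'|$. The resulting $\tau$ may be conservative.
\end{remark}

\subsection{Edge Dynamics}

The flow through an edge $i\in\EE$ satisfies
\begin{equation}\label{eq:edge}
J_i\dot q_i=-(\B^\top\p)_i+p_{\rP,i}-\lambda_i(q_i)-w_i ,
\end{equation}
where $\p$ collects the node pressures. A pump on the edge has $\phi_i=q_i$. We set $p_{\rP,i}=0$ if there is no pump and $w_i=0$ if $i\notin\Ev$. Valves that are held open are included in $\lambda_i$.

\begin{assumption}\label{as:friction}
Each friction law $\lambda_i$ is a strictly increasing $C^1$ map of $\mathbb R$ onto $\mathbb R$ with $\lambda_i(0)=0$.
\end{assumption}

Surjectivity is not required in \cite{Strehle}. We use it only to prove that an equilibrium exists.

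\subsection{Node Models}

At $j\in\HH$, the pressure $p_j=p_{\rP,j}$ is that of a pump \eqref{eq:pump} with $\phi_j=-(\B\q)_j$. The other nodes satisfy
\begin{equation}\label{eq:node}
C_j\dot p_j=(\B\q)_j,\ \ j\in\CC,\qquad 0=(\B\q)_j,\ \ j\in\KK .
\end{equation}

\section{Problem Formulation and Approach}\label{sec:problem}

Pressure setpoints $p_{\rP,i}^*$ are given for $i\in\Ep\cup\HH$, and flow setpoints $q_i^*>0$ for $i\in\Ev\cup\Ef$. We call them \emph{feasible} if all of them are attained in some steady state of \eqref{eq:pump}, \eqref{eq:valve}, \eqref{eq:edge}, \eqref{eq:node} with $\bar m_i\in[1,\rho_i]$.

\begin{problem}\label{problem}
Design decentralized controllers, tuned from local data, such that under Assumptions~\ref{as:graph}--\ref{as:friction} and for all setpoints:
\begin{itemize}
\item[\bf(a)] the valve commands stay in $[1,\rho_i]$ and obey a prescribed speed limit;
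\item[\bf(b)] the DHN has a globally asymptotically stable equilibrium;
\item[\bf(c)] this equilibrium attains the setpoints if they are feasible.
\end{itemize}
\end{problem}

\subsection{Approach}

As in \cite{Strehle}, we add up the storage functions of the subsystems. A valve cannot know in advance whether it will settle at its setpoint, at an end stop, or in reverse flow. We therefore construct a storage for each of these steady states. It depends on the past of the command. Since the actuators may vary in time, we replace LaSalle's principle by a direct argument, which also yields the exponential rate.

\section{Passivity-Based Control Design}\label{sec:control}

\subsection{Pressure and Volume Flow Rate Control of Pumps}

We use the controllers of \cite[Propositions~2 and~3]{Strehle}. For $i\in\Ep\cup\HH$, choose $Q,R^{\mathrm p}>0$ and set\footnote{The constant $p_\rP^*$ in $u_\rP$ only shifts the integrator state, so that $\bar\chi=0$.}
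\begin{equation}\label{eq:pcontrol}
\begin{aligned}
Q\dot r&=p_\rP-p_\rP^*,\qquad \chi=q_\rP+r,\\
u_\rP&=p_\rP^*+R_\rP q_\rP-R^{\mathrm p}\chi-\tfrac{J_\rP}{Q}(p_\rP-p_\rP^*).
\end{aligned}
\end{equation}
For $i\in\Ef$, choose $Q>0$ and $K$ with $\kappa=Q(K+1)-C_\rP>0$, and set
\begin{equation}\label{eq:fcontrol}
Q\dot r=q-q^*,\qquad u_\rP=-Kp_\rP-r .
\end{equation}

\begin{proposition}[{\cite{Strehle}}]\label{prop:pump}
Relative to any steady state of the pump under \eqref{eq:pcontrol} and \eqref{eq:fcontrol}, respectively, the positive definite functions
\begin{align*}
H^{\mathrm p}&=\tfrac12\big(J_\rP\chi^2+C_\rP\tilde p_\rP^2+Q\tilde r^2\big),\\
H^{\mathrm f}&=\tfrac{QJ_\rP}{2\kappa}\tilde q_\rP^2+\tfrac12C_\rP\tilde p_\rP^2+\tfrac1{2\kappa}(C_\rP\tilde p_\rP+Q\tilde r)^2
\end{align*}
satisfy
\[
\dot H^{\mathrm p}=-R^{\mathrm p}\chi^2-\tilde p_\rP\tilde\phi,\qquad
\dot H^{\mathrm f}=-\tfrac{QR_\rP}{\kappa}\tilde q_\rP^2-\tilde p_\rP\tilde\phi .
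\]
\end{proposition}
\begin{IEEEproof}
Under \eqref{eq:pcontrol}, we have $\bar p_\rP=p_\rP^*$, $\bar\chi=0$, $\bar r=-\bar\phi$, $Q\dot r=\tilde p_\rP$, and
\begin{equation}\label{eq:pcl}
J_\rP\dot\chi=-\tilde p_\rP-R^{\mathrm p}\chi,\qquad C_\rP\dot p_\rP=-\tilde r+\chi-\tilde\phi .
\end{equation}
Under \eqref{eq:fcontrol}, we have $\bar q_\rP=\bar\phi=q^*$, $C_\rP\dot p_\rP=\tilde q_\rP-\tilde\phi$, $C_\rP\dot p_\rP+Q\dot r=\tilde q_\rP$, and
\begin{equation}\label{eq:fcl}
J_\rP\dot q_\rP=-\tilde r-(K+1)\tilde p_\rP-R_\rP\tilde q_\rP .
\end{equation}
Both identities follow by differentiation.
\end{IEEEproof}

\subsection{Volume Flow Rate Control of Valves}

With the normalized flow magnitude $y=|q|/q^*$ and a gain $k>0$, we propose
\begin{subequations}\label{eq:vcontrol}
\begin{align}
\dot\xi&=kv,\\
v&=\begin{cases}
0,&\xi=1\text{ and }y<1,\\
0,&\xi=\rho\text{ and }y>1,\\
\min\{y,2\rho\}-1,&\text{otherwise.}
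\end{cases}\label{eq:v}
\end{align}
\end{subequations}
In the first two cases we call the integrator \emph{blocked}. The command stays in $[1,\rho]$ and satisfies
\begin{equation}\label{eq:speed}
|\dot\xi|\le k(2\rho-1),
\end{equation}
so Problem~\ref{problem}(a) is met for small enough $k$. For $t<0$, the command may be any Lipschitz function with values in $[1,\rho]$ that satisfies \eqref{eq:speed}, and we put $v=\dot\xi/k$ there.

In a steady state the command is constant on $\mathbb R$, so $\bar m=\bar\xi$. With $\bar y=|\bar q|/q^*$, the steady states are given by
\begin{equation}\label{eq:steady}
\begin{cases}
\bar m=1,&\text{if }\bar y<1,\\
\bar m\in[1,\rho],&\text{if }\bar y=1,\\
\bar m=\rho,&\text{if }\bar y>1.
\end{cases}
\end{equation}

The analysis rests on the convex function
\begin{equation}\label{eq:h}
h(z)=z^2+\tfrac23[z]_+^3 .
\end{equation}

\begin{lemma}\label{lem:core}
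For all $y\ge0$ and $m,\xi\ge1$,
\begin{equation}\label{eq:core}
(y-1)(m^2y^2-\xi^2)\ \ge\ h(y-1)-h(\xi-m).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:core}.
\end{IEEEproof}

The same function $h$ is evaluated at the control error and at the actuator error. For $k\tau\le1$, the actuator error is bounded by an average of past control errors. Jensen's inequality then lets the first term pay for the second over time. The next lemma extends this structure to the end stops.

\begin{lemma}\label{lem:supply}
Let $(\bar y,\bar m)$ satisfy \eqref{eq:steady}. Define $S$ and $\hat h$ by $S(\bar m)=0$ and Table~\ref{tab:storage}. Then, for all $y\ge0$ and $m,\xi\in[1,\rho]$, with $v$ from \eqref{eq:v} and $\eta=\xi-m$,
\begin{equation}\label{eq:supply}
\begin{aligned}
\sigma&:=(y-\bar y)(m^2y^2-\bar m^2\bar y^2)\\
&\phantom{:}\ge S'(\xi)v+\hat h(v)-\hat h(\eta).
\end{aligned}
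\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:supply}.
\end{IEEEproof}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\caption{Storage Data, with $a=|\bar y-1|$ and $b=a(\rho^2\bar y^2-a)$}
\label{tab:storage}
\begin{tabular}{clll}
\hline
Case & Steady state & $S'(\xi)$ & $\hat h(z)$\\
\hline
I & $\bar y=1$ & $\xi^2-\bar m^2$ & $h(z)$\\
II & $0\le\bar y<1$ & $\bar y^3(\xi^2-1+2a)$ & $\bar y^3h(z)$\\
III & $1<\bar y\le2$ & $\xi^2-\rho^2\bar y^3$ & $h(z)+b[z]_+$\\
IV & $\bar y>2$ & $-\rho^2\bar y^3$ & $\tfrac12\rho^2\bar y^3[z]_+$\\
\hline
\end{tabular}
\end{table}

In every case $S\ge0$ on $[1,\rho]$, and $\hat h$ is convex and nonnegative with $\hat h(0)=0$. In Case~I, moreover, $\tilde\xi^2\le S(\xi)\le\rho\tilde\xi^2$.

\begin{proposition}\label{prop:valve}
Let a valve satisfy Assumption~\ref{as:actuator} and be controlled by \eqref{eq:vcontrol} with $k\tau\le1$. For any steady state $(\bar q,\bar m)$, define
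\begin{equation}\label{eq:Hv}
\begin{aligned}
H^{\mathrm v}(t)&=q^*\hat\mu(q^*)\big(S(\xi(t))/k+L(t)\big),\\
L(t)&=\int_0^\infty k\Psi(\theta)\int_{t-\theta}^t\hat h(v(s))\,\dd s\,\dd\theta .
\end{aligned}
\end{equation}
Then $H^{\mathrm v}\ge0$, and $\dot H^{\mathrm v}\le\tilde q\tilde w$ almost everywhere, for every continuous flow signal $q$ of arbitrary sign.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:valve}.
\end{IEEEproof}

\section{Modular Stability Analysis}\label{sec:stability}

The closed-loop DHN consists of \eqref{eq:pump}--\eqref{eq:node} with the controllers \eqref{eq:pcontrol}, \eqref{eq:fcontrol}, and \eqref{eq:vcontrol}. Its state $\x$ collects $\q$, $\p_\CC$, the triples $(q_\rP,p_\rP,r)$ of the pumps, and the commands $\bm\xi$. An initial condition consists of $\x(0)$, with $(\B\q(0))_\KK=0$, and the past commands.

A solution is a locally absolutely continuous $\x$ on $[0,\infty)$, together with valve positions $\m$ as in Assumption~\ref{as:actuator} and junction pressures, such that the equations hold almost everywhere. We measure the initial distance to an equilibrium by
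\[
d_0=|\x(0)-\bar\x|+\operatorname*{ess\,sup}_{t<0}|\dot{\bm\xi}(t)| .
\]
The equilibrium is \emph{stable} if $\sup_{t\ge0}(|\tilde\x|+|\tilde\m|)\to0$ as $d_0\to0$, uniformly over solutions.

\subsection{The Hydraulic DHN Equilibrium}

For $i\in\Ev$, define the convex function
\[
\Phi_i(q)=\frac{|q|^3+(\rho_i^2-1)\big[|q|^3-(q_i^*)^3\big]_+}{3C_{\mathrm v,i}^2},
\]
and consider the program
\begin{equation}\label{eq:program}
\begin{aligned}
\min_{\q}\quad&\sum_{i\in\EE}\int_0^{q_i}\lambda_i(z)\,\dd z+\sum_{i\in\Ev}\Phi_i(q_i)\\
&\quad-\sum_{i\in\Ep}p_{\rP,i}^*q_i+\sum_{j\in\HH}p_{\rP,j}^*(\B\q)_j\\
\text{s.t.}\quad&(\B\q)_j=0\ \ (j\notin\HH),\qquad q_i=q_i^*\ \ (i\in\Ef).
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:equilibrium}
Under Assumptions~\ref{as:graph}--\ref{as:friction}, the closed-loop DHN has exactly one equilibrium $\bar\x$, and $\bar\q$ is the minimizer of \eqref{eq:program}. All pump setpoints are attained, and each valve satisfies \eqref{eq:steady}. If the setpoints are feasible, then also $\bar q_i=q_i^*$ for all $i\in\Ev$.
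\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:equilibrium}.
\end{IEEEproof}

\subsection{Interconnection Structure}

Relative to this equilibrium, define
\begin{align*}
V={}&\tfrac12\sum_{i\in\EE}J_i\tilde q_i^2+\tfrac12\sum_{j\in\CC}C_j\tilde p_j^2\\
&+\sum_{i\in\Ep\cup\HH}H_i^{\mathrm p}+\sum_{i\in\Ef}H_i^{\mathrm f}+\sum_{i\in\Ev}H_i^{\mathrm v},\\
D={}&\sum_{i\in\EE}\tilde q_i\big(\lambda_i(q_i)-\lambda_i(\bar q_i)\big)\\
&+\sum_{i\in\Ep\cup\HH}R_i^{\mathrm p}\chi_i^2+\sum_{i\in\Ef}\tfrac{Q_iR_{\rP,i}}{\kappa_i}\tilde q_{\rP,i}^2 .
\end{align*}

\begin{lemma}\label{lem:V}
If Assumptions~\ref{as:graph}--\ref{as:friction} hold and $k_i\tau_i\le1$ for all $i\in\Ev$, then $\dot V\le-D\le0$ almost everywhere along solutions.
\end{lemma}
\begin{IEEEproof}
Subtract from \eqref{eq:edge} its steady-state version and multiply by $\tilde q_i$. By Propositions~\ref{prop:pump} and~\ref{prop:valve}, the terms $\tilde q_i\tilde p_{\rP,i}$ and $-\tilde q_i\tilde w_i$ are absorbed by the storages of the pump and the valve on edge $i$. Apart from dissipation, the edges therefore contribute at most $-\tilde\q^\top\B^\top\tilde\p$. Each node contributes $\tilde p_j(\B\tilde\q)_j$, which is zero for $j\in\KK$. These terms cancel.
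\end{IEEEproof}

\subsection{Global Stability of the Hydraulic DHN Equilibrium}

\begin{theorem}\label{thm:main}
Let a DHN satisfy Assumptions~\ref{as:graph}--\ref{as:friction} and be controlled by \eqref{eq:pcontrol}, \eqref{eq:fcontrol}, and \eqref{eq:vcontrol} with
\begin{equation}\label{eq:gain}
k_i\tau_i\le1\qquad\text{for all }i\in\Ev .
\end{equation}
For arbitrary pressure setpoints and positive flow setpoints, the equilibrium $\bar\x$ of Proposition~\ref{prop:equilibrium} has the following properties.
\begin{itemize}
\item[\bf(a)] It is stable.
\item[\bf(b)] Every solution satisfies $\x(t)\to\bar\x$ and $\m(t)\to\bar\m$.
\item[\bf(c)] If $\lambda_i'(\bar q_i)>0$ for all $i\in\EE$, there is a $\gamma>0$, common to all solutions, such that each solution satisfies $|\tilde\x(t)|+|\tilde\m(t)|=O(\ee^{-\gamma t})$.
\end{itemize}
If all actuators are of type A.1 or A.2, every initial condition generates exactly one solution.
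\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Together with \eqref{eq:speed} and Proposition~\ref{prop:equilibrium}, this solves Problem~\ref{problem}. Flows and differential pressures may change sign along solutions.

\begin{remark}
Condition \eqref{eq:gain} involves neither the network nor the setpoints. If units are connected or disconnected, or setpoints change, finitely many times, the theorem applies after the last event without retuning, provided the final network satisfies the assumptions.
\end{remark}

\subsection{Sharpness of the Gain Bound}

We state the converse for a general integral law
\begin{equation}\label{eq:general}
\dot\xi=g(\xi,q),\qquad g(\xi,q^*)=0,\qquad k:=q^*\partial_qg(1,q^*),
\end{equation}
where $g$ is $C^2$ near $(1,q^*)$ and governs the command near that point for $\xi>1$. The controller \eqref{eq:vcontrol} corresponds to $g=k(q/q^*-1)$.

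\begin{theorem}\label{thm:sharp}
Consider a valve with a setpoint $q^*>0$, an actuator of type A.1 with mean $\tau$, and a law \eqref{eq:general} with $k\tau>1$. Then there is a DHN that satisfies Assumptions~\ref{as:graph}--\ref{as:friction} and has an unstable equilibrium attaining all setpoints. It consists of one consumer with this valve, one pressure-controlled DGU, two pipes, one pressure holding unit, and three simple junctions.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

For actuators of type A.1, no law \eqref{eq:general} with a larger gain at the open position than \eqref{eq:gain} allows is even locally stable in all networks. The theorem does not exclude larger gains in a particular network, and it does not cover controllers with proportional or predictive action.

\section{Conclusion}\label{sec:conclusion}

We have extended the stability theorem of \cite{Strehle} to valves that saturate and respond late, and to setpoints that need not be feasible. Under Assumptions~\ref{as:graph}--\ref{as:friction}, integrating the flow error in the inverse valve characteristic gives a globally asymptotically stable equilibrium whenever $k\tau\le1$ at each valve. For time-invariant actuators, this network-independent bound is exact. Pump limits, pipes with distributed parameters, and persistently switching topologies are not treated here.

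\appendices

\section{Proof of Lemma~\ref{lem:core}}\label{app:core}

Put $e=y-1\ge-1$ and $\eta=\xi-m$. Expanding gives
\begin{gather*}
e(m^2y^2-\xi^2)-h(e)+h(\eta)=(m^2-1)e^2y+E,\\
E=(me-\eta)^2+e(e^2-\eta^2)-\tfrac23\big([e]_+^3-[\eta]_+^3\big).
\end{gather*}
It suffices to show that $E\ge0$.

If $e,\eta\ge0$, then $E=(me-\eta)^2+\frac13(e-\eta)^2(e+2\eta)\ge0$.

If $e\ge0>\eta$, then $|\eta|<m$, so $E\ge2me|\eta|-e\eta^2+\frac13e^3\ge0$.

If $e<0\le\eta$, then $|me-\eta|\ge|e|$, so $E\ge e^2-|e|^3\ge0$.

If $e,\eta<0$, then $E=(m|e|-|\eta|)^2-|e|(e^2-\eta^2)$. This is nonnegative for $|\eta|\ge|e|$. Otherwise let $d=|e|-|\eta|>0$. Since $m=\xi+|\eta|\ge1+|\eta|$, we have $m|e|-|\eta|\ge d+|e||\eta|$. With $|e|\le1$,
\[
(m|e|-|\eta|)^2\ge d^2+2d|e||\eta|\ge|e|\,d\,(d+2|\eta|),
\]
and the last expression equals $|e|(e^2-\eta^2)$. \hfill\IEEEQEDclosed

\section{Proof of Lemma~\ref{lem:supply}}\label{app:supply}

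Write $e=y-1$, $W=m^2y^2$, and $u=y/\bar y$ if $\bar y>0$. In Cases~I and~III we have $\bar m\bar y\le2\rho$. For $y\ge2\rho$, both factors of $\sigma$ are then nonnegative and increasing in $y$, while $v$ does not depend on $y$. In these two cases we may thus assume $y\le2\rho$, so that $v=e$ unless the integrator is blocked.

\emph{Case I.} By Lemma~\ref{lem:core},
\[
\sigma=eS'(\xi)+e(W-\xi^2)\ge eS'(\xi)+h(e)-h(\eta).
\]
This is the claim if $v=e$. If the integrator is blocked, then $eS'(\xi)\ge0$, and so $\sigma\ge-h(\eta)$, as required.

\emph{Case II.} For $\bar y=0$ the claim reads $m^2y^3\ge0$. For $\bar y>0$, Lemma~\ref{lem:core} with $u$ in place of $y$ gives
\[
\sigma/\bar y^3\ge(u-1)(\xi^2-1)+h(u-1)-h(\eta).
\]
This settles the case of an integrator blocked at $\xi=1$. Otherwise $v=e$ or $0\le v\le e$. In both situations, $v\le u-1$ and $|v+a|\le|y-\bar y|\le|u-1|$. Hence $v(\xi^2-1)\le(u-1)(\xi^2-1)$ and
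\[
2av+h(v)\le(v+a)^2+\tfrac23[v]_+^3\le h(u-1),
\]
which proves the claim.

\emph{A bound for Cases III and IV.} Here $\bar m=\rho$ and
\[
\sigma/\bar y^3=-(u-1)(\rho-mu)(\rho+mu).
\]
This is negative only if $1<u<\rho/m$. Put $z=\rho-m\in[0,\rho-1]$. On that range of $u$, we have $(u-1)(\rho-mu)\le z^2/(4m)$ and $\rho+mu\le2(m+z)$. Therefore, for all $y\ge0$,
\begin{equation}\label{eq:N}
\begin{gathered}
\sigma\ge-\bar y^3N,\qquad N:=\tfrac12z^2(1+z),\\
N\le\tfrac34h(z),\qquad N\le\tfrac12\rho(\rho-1)z .
\end{gathered}
\end{equation}

\emph{Case III.} If the integrator is blocked at $\xi=1$, then $u<1$ and $\sigma\ge0$, which suffices. If it is blocked at $\xi=\rho$, then $\eta=z$. We have $\bar y^3=\bar y^2(2-\bar y)+2a\bar y^2$ and $0\le\bar y^2(2-\bar y)\le\frac{32}{27}$. Since $\rho\bar y^2\ge a$, \eqref{eq:N} yields
\[
-\sigma\le\tfrac89h(\eta)+a\bar y^2\rho(\rho-1)\eta\le h(\eta)+b\eta=\hat h(\eta).
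\]
It remains to treat $v=e$. From
\[
\sigma=e(W-\xi^2)+eS'(\xi)+a(\rho^2\bar y^2y-W)
\]
and $\hat h(\eta)\ge h(\eta)$, it suffices to prove that
\begin{align*}
F(y):={}&\big\{e(W-\xi^2)-h(e)+h(\eta)\big\}\\
&+a(\rho^2\bar y^2y-W)-b[e]_+
\end{align*}
is nonnegative for all $y\ge0$, with $m$ and $\xi$ fixed. The first line is nonnegative by Lemma~\ref{lem:core}. For $y\le1$, so is the second, because $W\le\rho^2y$. For $y\ge1$, the second line equals $a(\rho^2\bar y^2-W)+a^2e$. Thus $F\ge0$ on $[0,y_0]$, where $y_0=\rho\bar y/m\ge\bar y$.

For $y\ge y_0$, we have $\xi^2\le\rho^2\le W/\bar y^2$ and $h'(e)=2ey$. Consequently,
\begin{align*}
F'(y)&=W-\xi^2+2m^2y(y-\bar y)-2ey+a^2\\
&\ge y^2(1-\bar y^{-2})-2ay+a^2=(y-a)^2-u^2 .
\end{align*}
This is nonnegative since $y-a-u=a(u-1)\ge0$. Hence $F\ge0$ everywhere.

\emph{Case IV.} If $v<0$, then $v=y-1$ and $2u\le y<1$. It follows that
\[
\sigma/\bar y^3=(1-u)(\rho^2-m^2u^2)\ge\rho^2(1-u)^2\ge-\rho^2v,
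\]
which suffices. If $v\ge0$, the claim reads $\sigma/\bar y^3\ge-\frac12\rho^2(v+[\eta]_+)$, and only $1<u<\rho/m$ needs to be considered. For $\xi=\rho$, it follows from \eqref{eq:N}. For $\xi<\rho$, we have $v=\min\{y,2\rho\}-1\ge2(u-1)$, and so $\sigma/\bar y^3\ge-\rho^2(u-1)\ge-\frac12\rho^2v$. \hfill\IEEEQEDclosed

\section{Proof of Proposition~\ref{prop:valve}}\label{app:valve}

The pressure drop has the sign of the flow. Hence $\tilde q\tilde w$ equals $(|q|-|\bar q|)(|w|-|\bar w|)$ if $q\bar q\ge0$, and $(|q|+|\bar q|)(|w|+|\bar w|)$ otherwise. In both cases,
\begin{equation}\label{eq:sign}
\tilde q\tilde w\ge q^*\hat\mu(q^*)\,\sigma .
\end{equation}
The measure $k\Psi(\theta)\dd\theta$ has mass $k\tau\le1$. Since $\hat h(0)=0$, Jensen's inequality applies to it, with the missing mass assigned to the value $0$. If $\eta(t)\ge0$, then \eqref{eq:lag} and the monotonicity of $\hat h$ on $[0,\infty)$ give
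\begin{align*}
\hat h(\eta(t))&\le\hat h\Big(\int_0^\infty k\Psi(\theta)[v(t-\theta)]_+\,\dd\theta\Big)\\
&\le\int_0^\infty k\Psi(\theta)\,\hat h(v(t-\theta))\,\dd\theta .
\end{align*}
For $\eta(t)<0$, the same bound follows with $-[v]_-$ in place of $[v]_+$. As $v$ is bounded, $L$ is finite and Lipschitz, and almost everywhere
\begin{align*}
\dot L&=k\tau\,\hat h(v(t))-\int_0^\infty k\Psi(\theta)\,\hat h(v(t-\theta))\,\dd\theta\\
&\le\hat h(v)-\hat h(\eta).
\end{align*}
The derivative of $S(\xi)/k$ is $S'(\xi)v$. Now apply Lemma~\ref{lem:supply} and \eqref{eq:sign}. \hfill\IEEEQEDclosed

\section{Proof of Proposition~\ref{prop:equilibrium}}\label{app:equilibrium}

By the rank property following \eqref{eq:rank}, the constraints of \eqref{eq:program} can be met by choosing the flows on $\EE_0$. By Assumption~\ref{as:friction}, the objective is strictly convex and grows superlinearly. It thus has a unique minimizer.

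The objective is finite and the constraints are affine. By the Lagrange multiplier rule \cite[Sec.~28]{Rockafellar}, a vector $\bar\q$ satisfying the constraints is the minimizer if and only if there are $\bar\p$ and $\bar w_i\in\partial\Phi_i(\bar q_i)$, $i\in\Ev$, with $\bar p_j=p_{\rP,j}^*$ on $\HH$ and
\begin{equation}\label{eq:kkt}
0=-(\B^\top\bar\p)_i+\bar p_{\rP,i}-\lambda_i(\bar q_i)-\bar w_i,\qquad i\notin\Ef .
\end{equation}
Here $\bar p_{\rP,i}=p_{\rP,i}^*$ on $\Ep$, and absent devices contribute zero. The set $\partial\Phi_i(\bar q_i)$ consists of the values $\bar m_i^2\hat\mu_i(\bar q_i)$ allowed by \eqref{eq:steady}. Every closed-loop equilibrium therefore satisfies these conditions.

Conversely, a solution of these conditions extends uniquely to an equilibrium. The value $\bar m_i$ follows from \eqref{eq:steady} if $|\bar q_i|\ne q_i^*$, and from $\bar w_i$ otherwise. A pressure-controlled pump has $\bar q_\rP=-\bar r=\bar\phi$. A flow-controlled pump has $\bar q_\rP=q^*$, its pressure follows from \eqref{eq:edge}, and $\bar r=-(K+1)\bar p_\rP-R_\rP q^*$.

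Given $\bar\q$, the equations \eqref{eq:kkt} on $\EE_0$ determine $\bar\p$ by \eqref{eq:rank}, and those on $\Ev$ then determine $\bar w_i$. The equilibrium is thus unique. Finally, a steady state that attains all setpoints with $\bar m_i\in[1,\rho_i]$ satisfies the constraints, \eqref{eq:steady}, and \eqref{eq:kkt}. Its flow vector must be $\bar\q$. \hfill\IEEEQEDclosed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We call a valve \emph{saturated} if $\bar y_i\ne1$. Every other valve satisfies
\begin{equation}\label{eq:vq}
|v_i|\le|\tilde q_i|/q_i^*,\qquad t\ge0 .
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line.

\emph{Step 1: Solutions.} Let $\B_\KK$ consist of the rows of $\B$ indexed by $\KK$. By \eqref{eq:rank}, $\B_\KK\operatorname{diag}(J_i)^{-1}\B_\KK^\top$ is invertible. Differentiating $\B_\KK\q=0$ thus expresses $\p_\KK$ as a $C^1$ function of $(\x,\m)$. The derivatives of all states except $\bm\xi$ are then $C^1$ functions of $(\x,\m)$.

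For a continuous input $e=\min\{y,2\rho\}-1$, \eqref{eq:vcontrol} is the evolution governed by the normal cone of $[1,\rho]$. It has a unique solution, and two solutions with the same initial value satisfy $|\xi^1(t)-\xi^2(t)|\le k\int_0^t|e^1-e^2|$ \cite[Ch.~III]{Brezis}. For A.1 and A.2, the map $\xi\mapsto m$ is causal and nonexpansive in the supremum norm. Picard iteration therefore gives a unique local solution. The computation in Lemma~\ref{lem:V} bounds $\x$ on its interval of existence, so the solution is global. Likewise, under Assumption~\ref{as:actuator} alone, $\x$ and $\dot\x$ are bounded along every solution.

\emph{Step 2: Stability.} For $d_0\le1$ we have $V(t)\le V(0)\le Cd_0$. This bounds all components of $\tilde\x$ by $C\sqrt{d_0}$, except the commands of saturated valves. For such a valve and small $d_0$, $y_i(t)$ stays on the same side of $1$ as $\bar y_i$. Thus $\xi_i$ moves monotonically towards $\bar m_i$, so that $|\tilde\xi_i|\le d_0$ and $\int_0^\infty|\dot\xi_i|\le d_0$. With \eqref{eq:lag} and \eqref{eq:vq}, we obtain $|\bm\eta|\le C\sqrt{d_0}$. Since $\tilde\m=\tilde{\bm\xi}-\bm\eta$, this proves (a).

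\emph{Step 3: Dissipated signals.} Along any solution, $D$ is integrable and uniformly continuous, so $D\to0$ by Barbalat's lemma. In particular, $\q\to\bar\q$. The command of each saturated valve therefore reaches $\bar m_i$ in finite time and stays there. Together with \eqref{eq:vq}, this gives $\bm v\to0$, and then $\bm\eta\to0$ by \eqref{eq:lag} and dominated convergence. Call a signal \emph{negligible} if it tends to zero, disregarding a null set of times. We have shown that
\begin{equation}\label{eq:seed}
\begin{gathered}
\tilde\q,\quad\bm\eta,\quad\chi_i\ (i\in\Ep\cup\HH),\quad\tilde q_{\rP,i}\ (i\in\Ef),\\
\tilde\xi_i\ (i\text{ saturated})
\end{gathered}
\end{equation}
are negligible. Negligible signals obey two rules:
\begin{itemize}
\item[R.1] A signal bounded in modulus by a constant times a finite sum of moduli of negligible signals is negligible.
\item[R.2] If $f$ is absolutely continuous with $\dot f=G(\x)+n$, where $G$ is locally Lipschitz and $f,n$ are negligible, then $G(\x)$ is negligible.
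\end{itemize}
Rule R.1 is clear. For R.2, integration over $[s,s+\delta]$ gives
\begin{equation}\label{eq:interp}
\begin{aligned}
|G(\x(s))|\le{}&\frac{|f(s)|+|f(s+\delta)|}{\delta}\\
&+\frac1\delta\int_s^{s+\delta}|n|+C\int_s^{s+\delta}|\dot\x| .
\end{aligned}
\end{equation}
Thus $\limsup_{s\to\infty}|G(\x(s))|\le C\delta$ for every $\delta>0$.

\emph{Step 4: Propagation.} We use only \eqref{eq:seed}, R.1, and R.2. For a pressure-controlled pump, R.2 applied successively to the two equations \eqref{eq:pcl} shows that $\tilde p_\rP$ and $\tilde r$ are negligible, and hence so is $\tilde q_\rP=\chi-\tilde r$.

By Step~1, $\dot\q=G(\x)+n$ with $|n|\le C|\bm\eta|$, where $G$ is obtained by replacing $\m$ with $\bm\xi$. By R.2 and R.1, $\dot\q$ is negligible. Then \eqref{eq:edge} shows that $(\B^\top\tilde\p)_i$ is negligible for $i\in\EE_0$. So is $\tilde\p_\HH$, and by \eqref{eq:rank} so is all of $\tilde\p$.

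On the remaining edges, \eqref{eq:edge} now shows that $\tilde w_i$, $i\in\Ev$, and $\tilde p_{\rP,i}$, $i\in\Ef$, are negligible. For $i\in\Ef$, R.2 and \eqref{eq:fcl} give the same for $\tilde r_i$. A valve that is not saturated has $\hat\mu(\bar q)\ne0$ and
\[
(m+\bar m)\hat\mu(\bar q)\,\tilde m=\tilde w-m^2\big(\hat\mu(q)-\hat\mu(\bar q)\big),
\]
so $\tilde m$ and $\tilde\xi=\tilde m+\eta$ are negligible. Altogether, $\tilde\x$ and $\tilde\m$ are negligible, which proves (b).

\emph{Step 5: Exponential convergence.} Choose $T$ such that for $t\ge T$ we have $|\tilde\x|\le1$ and the saturated valves are blocked at $\bar m_i$. From here on $t\ge T$, and the constants do not depend on the solution. Since $\lambda_i'(\bar q_i)>0$, we have $D\ge c|\tilde\q|^2$, and hence $D\ge c|\bm v|^2$. With $\alpha$ the smallest decay rate in Assumption~\ref{as:actuator}, put
\[
Y(t)=\ee^{-\alpha(t-T)}+\int_T^t\ee^{-\alpha(t-s)}|\bm v(s)|^2\,\dd s .
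\]
Before $T$, $\bm v$ is bounded by \eqref{eq:speed}. After $T$, $\hat h_i(v_i)\le Cv_i^2$ for every valve. Hence $L_i\le CY$ by Fubini's theorem, and $|\bm\eta|^2\le CY$ by the Cauchy--Schwarz inequality. Moreover, $\dot Y=|\bm v|^2-\alpha Y$. For a small fixed $c_0>0$, the function $U=V+c_0Y$ therefore satisfies
\begin{equation}\label{eq:U}
\begin{gathered}
c(|\tilde\x|^2+Y)\le U\le C(|\tilde\x|^2+Y),\\
\dot U\le-c(D+Y).
\end{gathered}
\end{equation}

For $\epsilon\in(0,1]$, let $\|f\|^2=\int_t^\infty\ee^{-2\epsilon(s-t)}|f(s)|^2\,\dd s$, which is finite for bounded $f$. We now call $f$ negligible if for every $\delta>0$ there is a $C_\delta$, independent of $t$, $\epsilon$, and the solution, with
\[
\|f\|\le\delta\|\tilde\x\|+C_\delta U(t)^{1/2}.
\]
By \eqref{eq:U}, $\int_t^\infty(D+Y)\le CU(t)$, so the signals \eqref{eq:seed} are negligible in this sense. Rule R.1 remains clear. Forward shifts by at most $1$ have norm at most $\ee$, and $|\dot\x|\le C(|\tilde\x|+|\bm\eta|)$. For $\delta\le1$, \eqref{eq:interp} thus gives
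\[
\|G(\x)\|\le C\big(\|f\|/\delta+\|n\|+\delta\|\tilde\x\|+\|\bm\eta\|\big).
\]
Using the negligibility of $f$ with $\delta^2$ in place of $\delta$ proves R.2.

Step~4 now shows that $\tilde\x$ is negligible in the new sense. Taking $\delta=\frac12$ and letting $\epsilon\to0$ gives $\int_t^\infty|\tilde\x|^2\le CU(t)$. Hence $I(t):=\int_t^\infty U\le CU(t)$. We finish by a standard argument \cite[Ch.~8]{Komornik}. Since $\dot I=-U\le-I/C$, the function $I$ decays exponentially at rate $1/C$. Since $U$ is nonincreasing, $U(t+1)\le I(t)$. With \eqref{eq:U} and $|\bm\eta|^2\le CY$, this proves (c). \hfill\IEEEQEDclosed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\emph{Step 1: The network.} Arrange the DGU, a pipe, the consumer, and the other pipe in a directed cycle. Place the pressure holding unit at the suction side of the DGU, and let the other nodes be simple junctions. All edges carry the same flow $q$. The pressure holding unit delivers no flow, and we leave it at rest. Summing \eqref{eq:edge} gives
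\[
J\dot q=p_\rP-\lambda(q)-m^2\hat\mu(q),
\]
where $J=\sum_iJ_i$ and $\lambda=\sum_i\lambda_i$. Choose $\bar m\in(1,\rho)$ so close to $1$ that $\bar k=q^*\partial_qg(\bar m,q^*)$ satisfies $\bar k\tau>\bar m$. Put $\beta=2\bar m\hat\mu(q^*)/q^*$. Take each $\lambda_i$ to be a positive multiple of $|q|q$, so small that
\[
b_0:=\beta(\bar k\tau-\bar m)-\lambda'(q^*)>0 .
\]
For any pump parameters, the setpoint $p_\rP^*=\lambda(q^*)+\bar m^2\hat\mu(q^*)$ yields an equilibrium with flow $q^*$ and valve position $\bar m$.

\emph{Step 2: A characteristic root.} Let $\hat\nu$ be the Laplace transform of $\nu$. It is analytic near $0$, with $\hat\nu(s)=1-\tau s+O(s^2)$. By \eqref{eq:pcl}, the controlled pump has the impedance
\[
Z(s)=\Big(C_\rP s+\frac1{J_\rP s+R^{\mathrm p}}+\frac1{Qs}\Big)^{-1}=O(s).
\]
Since $\partial_\xi g(\bar m,q^*)=0$, the linearized loop has a nonzero solution proportional to $\ee^{st}$ whenever a small $s\neq0$ is a zero of
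\begin{align*}
\Delta(s)&=Js+\lambda'(q^*)+Z(s)+\beta\big(\bar m+\bar k\hat\nu(s)/s\big)\\
&=Js-b_0+\beta\bar k/s+O(s).
\end{align*}
The remainder does not depend on $J$. For large $J$, the polynomial $Js^2-b_0s+\beta\bar k$ has complex conjugate roots $s_\pm$ with real part $b_0/(2J)$ and modulus $(\beta\bar k/J)^{1/2}$. On the circle $|s-s_+|=b_0/(4J)$,
\[
\Big|Js-b_0+\frac{\beta\bar k}s\Big|=\frac{J|s-s_+||s-s_-|}{|s|}\to\frac{b_0}2
\]
uniformly as $J\to\infty$, while the remainder is $O(J^{-1/2})$. By Rouch\'e's theorem, $\Delta$ has a zero with positive real part for large $J$. Fix such a $J$.

\emph{Step 3: Nonlinear instability.} We use the usual comparison with a fastest growing mode, see \cite{GuoStrauss}. Near the equilibrium, the loop has the form
\[
\dot{\tilde\x}(t)=\int\bm A(\dd\theta)\,\tilde\x(t-\theta)+\bm n(t),
\]
where $\bm A$ is a finite matrix measure on $[0,\infty)$ and $|\bm n(t)|\le C\sup_{t'\le t}|\tilde\x(t')|^2$. The zeros of $\det(s\bm I-\hat{\bm A}(s))$ in the open right half-plane are isolated and form a bounded set. By Step~2, there is thus a zero $s_1=\gamma_1+\mathrm i\omega$ of maximal real part $\gamma_1>0$. Let $\bm z$ be a corresponding null vector with $|\bm z|=1$ and $\operatorname{Re}\bm z\ne0$.

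The Paley--Wiener theorem for integro-differential equations \cite[Theorem~3.3.5]{Gripenberg} states that the resolvent and its derivative are integrable if the characteristic determinant has no zero in the closed right half-plane. Applied with the weight $\ee^{-3\gamma_1t/2}$, it shows that the resolvent of the linear part is $O(\ee^{3\gamma_1t/2})$.

The function $\x^0(t)=\epsilon\operatorname{Re}(\ee^{s_1t}\bm z)$ solves the linear part. For small $\epsilon$, $\tilde\x=\x^0$ on $(-\infty,0]$ is an admissible initial condition with $d_0\le C\epsilon$. As long as $\epsilon\ee^{\gamma_1t}$ is small and $|\tilde\x(t')|\le2\epsilon\ee^{\gamma_1t'}$ for $t'\le t$, variation of constants gives
\[
|\tilde\x(t)-\x^0(t)|\le C_1(\epsilon\ee^{\gamma_1t})^2,
\]
with $C_1$ independent of $\epsilon$. Fix a small $\delta>0$ with $C_1\delta\le\frac12|\operatorname{Re}\bm z|$. By continuity, the estimate persists until $\epsilon\ee^{\gamma_1t}=\delta$. Choose $t_n\to\infty$ with $\ee^{\mathrm i\omega t_n}=1$, and put $\epsilon=\delta\ee^{-\gamma_1t_n}$. Then $d_0\to0$, whereas $|\tilde\x(t_n)|\ge\frac12\delta|\operatorname{Re}\bm z|$. The equilibrium is unstable. \hfill\IEEEQEDclosed

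\begin{thebibliography}{99}

\bibitem{Strehle} F.~Strehle, J.~E. Machado, M.~Cucuzzella, A.~J. Malan, J.~M.~A. Scherpen, and S.~Hohmann, ``A unifying passivity-based framework for pressure and volume flow rate control in district heating networks,'' arXiv:2305.12139, 2023. Journal version in \emph{IEEE Trans. Control Syst. Technol.}, 2024.

\bibitem{Hines} G.~H. Hines, M.~Arcak, and A.~K. Packard, ``Equilibrium-independent passivity: A new definition and numerical certification,'' \emph{Automatica}, vol.~47, no.~9, 2011.

\bibitem{DePersis} C.~De~Persis, T.~N. Jensen, R.~Ortega, and R.~Wisniewski, ``Output regulation of large-scale hydraulic networks,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~22, no.~1, 2014.

\bibitem{Scholten} T.~Scholten, S.~Trip, and C.~De~Persis, ``Pressure regulation in large scale hydraulic networks with input constraints,'' \emph{IFAC-PapersOnLine}, vol.~50, no.~1, 2017.

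\bibitem{Machado} J.~E. Machado, M.~Cucuzzella, N.~Pronk, and J.~M.~A. Scherpen, ``Adaptive control for flow and volume regulation in multi-producer district heating systems,'' \emph{IEEE Control Syst. Lett.}, vol.~6, 2022.

\bibitem{Agner} F.~Agner and A.~Rantzer, ``On PI-control in capacity-limited networks,'' arXiv:2411.14077, 2024.

\bibitem{Deuerlein} J.~W. Deuerlein, A.~R. Simpson, and S.~Dempe, ``Modeling the behavior of flow regulating devices in water distribution systems using constrained nonlinear programming,'' \emph{J. Hydraul. Eng.}, vol.~135, no.~11, pp.~970--982, 2009.

\bibitem{Jeeninga} M.~Jeeninga, J.~E. Machado, M.~Cucuzzella, G.~Como, and J.~M.~A. Scherpen, ``On the existence and uniqueness of steady state solutions of a class of dynamic hydraulic networks via actuator placement,'' in \emph{Proc. 62nd IEEE Conf. Decision and Control}, 2023.

\bibitem{Janus} T.~Janus and B.~Ulanicki, ``Improving stability of electronically controlled pressure-reducing valves through gain compensation,'' \emph{J. Hydraul. Eng.}, vol.~144, no.~8, 2018.

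\bibitem{ElHaskouki} I.~El~Haskouki and H.~Gernandt, ``Delay-dependent passivity and stability of linear port-Hamiltonian systems,'' arXiv:2606.13897, 2026.

\bibitem{Lorenzetti} P.~Lorenzetti and G.~Weiss, ``Saturating PI control of stable nonlinear systems using singular perturbations,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~2, 2023.

\bibitem{Fridman} E.~Fridman, \emph{Introduction to Time-Delay Systems: Analysis and Control}. Birkh\"auser, 2014.

\bibitem{Collins} M.~Collins, L.~Cooper, R.~Helgason, J.~Kennington, and L.~LeBlanc, ``Solving the pipe network analysis problem using optimization techniques,'' \emph{Management Science}, vol.~24, no.~7, 1978.

\bibitem{Burger} M.~B\"urger, D.~Zelazo, and F.~Allg\"ower, ``Duality and network theory in passivity-based cooperative control,'' \emph{Automatica}, vol.~50, no.~8, 2014.

\bibitem{ColgateSchenkel} J.~E. Colgate and G.~G. Schenkel, ``Passivity of a class of sampled-data systems: Application to haptic interfaces,'' \emph{J. Robotic Systems}, vol.~14, no.~1, 1997.

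\bibitem{ColgateHogan} J.~E. Colgate and N.~Hogan, ``Robust control of dynamically interacting systems,'' \emph{Int. J. Control}, vol.~48, no.~1, 1988.

\bibitem{Rockafellar} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.

\bibitem{Brezis} H.~Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{Komornik} V.~Komornik, \emph{Exact Controllability and Stabilization: The Multiplier Method}. Masson and Wiley, 1994.

\bibitem{GuoStrauss} Y.~Guo and W.~A. Strauss, ``Instability of periodic BGK equilibria,'' \emph{Comm. Pure Appl. Math.}, vol.~48, no.~8, 1995.

\bibitem{Gripenberg} G.~Gripenberg, S.-O. Londen, and O.~Staffans, \emph{Volterra Integral and Functional Equations}. Cambridge Univ. Press, 1990.

\end{thebibliography}

\end{document}
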